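\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Lock}{\operatorname{Lock}}
\newcommand{\Dis}{\operatorname{Dis}}
\newcommand{\E}{\operatorname{\mathbf E}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Tight Lower Bounds for All Efficient Experts Algorithms:\\
Multiplicative Weights Is Optimal Even on Easy Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study prediction with expert advice when the adversary's possible moves are
listed in advance, as a matrix with $k$ rows (the experts) and polynomially many
columns. The Multiplicative Weights Algorithm (MWA) ignores the list and has
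regret $\sqrt{(T\ln k)/2}$, while the minimax regret of the listed game can be
far smaller. We prove that, under the non-uniform Exponential Time Hypothesis,
no polynomial time algorithm can guarantee any improvement in the leading term.
Every such algorithm suffers regret $(1-\eps)\sqrt{(T\ln k)/2}$ on some game
whose minimax regret is only $(\log\log k)^{O(1)}\sqrt T$. In the same way, every
deterministic polynomial time algorithm makes $(1-\eps)\log_2k$ mistakes, matching
the Halving algorithm, on some game where $(\log\log k)^{O(1)}$ mistakes suffice.
In the geometric horizon model we obtain the tight bound
$\sqrt{\pi\ln k/(8\delta)}$. The hard games are assembled from three simple
primitives.
\end{abstract}

\section{Introduction}

In this paper we determine the regret that efficient algorithms must suffer in
prediction with expert advice when the adversary's possible moves are known in
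advance. A \emph{game} is a binary matrix $H$ with $k$ rows, one per expert. It
is handed to the player before play starts. At step $t$ the adversary announces
a column $x_t$, and expert $i$ advises the bit $H(i,x_t)$. The player predicts a
bit $\hat y_t$, and then the adversary reveals the outcome $y_t$. A correct
prediction gains $1$ and a wrong one gains $0$, so the regret after $T$ steps is
\[
\max_{1\le i\le k}\sum_{t=1}^T\one[H(i,x_t)=y_t]-\sum_{t=1}^T\one[\hat y_t=y_t].
\]
In the \emph{finite horizon model} $T$ is known. In the \emph{geometric horizon
model} play ends after each step with probability $\delta$. The classical problem
is the game with all $2^k$ columns. A player who must choose an expert before
seeing $x_t$, as in~\cite{GPS16,GPS17}, is a special case of our player, so our
lower bounds cover that version too. We write $\log$ for $\log_2$.

\paragraph{Main contribution.} We construct games of polynomial size that are
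almost trivial for an optimal player, and that are as hard for an efficient
player as the classical game, including the leading constant.

\paragraph{Multiplicative Weights Algorithm.} MWA follows an expert whose gain so
far is $G$ with probability proportional to $e^{\eta G}$. Its regret at time $T$
is at most $(\ln k)/\eta+\eta T/8$, which is $\sqrt{(T\ln k)/2}$ for the best
$\eta$~\cite{CL06}. When some expert is never wrong, one can instead follow the
majority of the experts who have not yet erred. This is the Halving algorithm,
and it makes at most $\log k$ mistakes. Neither algorithm looks at a column
before the adversary plays it.

\paragraph{Families of algorithms.} Gravin, Peres and Sivan~\cite{GPS17} showed
that $\sqrt{(T\ln k)/2}$ is the exact asymptotic regret of MWA for every even
$k$. They also proved lower bounds for larger families, in which the learning
rate decreases, varies freely, or is random. Bounds of this kind can exceed the
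minimax regret, and then they expose a weakness of the family. We take the family
of \emph{all efficient algorithms}. For $a\ge1$, let $\cA_a$ consist of the
randomized algorithms each of whose first $k^{a+1}$ predictions is computed by a
circuit with at most
\[
k^{(\log\log k)^a}
\]
gates, from $H$, the history, the current column and a random string. On games
with polynomially many columns, every polynomial time algorithm belongs to
$\cA_a$ once $k$ is large.

\paragraph{Minimax regret, and notation.} Let $L(H)$ be the least number of
mistakes that a deterministic player with unlimited time can guarantee when some
expert is never wrong. This is the Littlestone dimension of $H$~\cite{Lit88}. The
minimax regret of the game $H$ is $\Theta(\sqrt{L(H)T})$ for
$T\ge L(H)$~\cite{BPS09,ABDMNY21}. The upper bound is proved through sequential
Rademacher complexity, so it also holds for a player who must choose an
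expert~\cite{RST15}. Let $\cH_{k,m,d}$ be the set of games with $k$ experts, at
most $m$ columns and $L(H)\le d$. For a family $\cA$ of algorithms and a set
$\cH$ of games, put
\[
R_T(\cA,\cH)=\inf_{A\in\cA}\ \max_{H\in\cH}\ \max_{(x_t,y_t)_{t\le T}}
\E[\text{regret of }A].
\]
Define $R_\delta(\cA,\cH)$ in the same way for the geometric horizon. The
adversary is oblivious in both definitions.

\paragraph{What is known, and what to expect?} An optimal player replaces $\ln k$
by $O(L(H))$, and we ask how much of this saving an efficient player can get.
Attaining \emph{exactly} $L(H)$ mistakes is known to be hard~\cite{FL98}, and so
is approximating the \emph{number} $L(H)$~\cite{MR17,Man23}. Neither fact answers
the question, since an algorithm may play well on every easy game without being
able to recognize the easy games. We know of no earlier result that rules out a
polynomial time algorithm with regret $O(\sqrt{L(H)T})$ on every game. We show
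that in the worst case an efficient player saves nothing.

\subsection{Main Results}

Our lower bounds are conditional on the non-uniform Exponential Time Hypothesis:
\begin{quote}
\textbf{(ETH)} There is $\beta>0$ such that, for infinitely many $N$, no circuit
with $2^{\beta N}$ gates decides satisfiability of 3-CNF formulas with $N$
clauses.
\end{quote}
By the sparsification lemma~\cite{IPZ01}, one may count variables instead of
clauses. Fix $a\ge1$ and $\eps\in(0,1)$, and let
\[
d=(\log\log k)^{Ca},
\]
where $C$ is an absolute constant. Under (ETH), each of the following holds for
infinitely many $k$.

\paragraph{Finite horizon model.}
\begin{enumerate}[leftmargin=*]
\item For every $T$ from $O_\eps(\ln k)$ up to $k^a$ (Theorem~\ref{thm:finite}),
\[
R_T(\cA_a,\cH_{k,k^2,d})\ge(1-\eps)\sqrt{\frac{T\ln k}{2}}.
\]
MWA attains this bound. Every game in $\cH_{k,k^2,d}$ has minimax regret
$O(\sqrt{dT})$.
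\item Suppose that some expert is never wrong. Every deterministic algorithm in
$\cA_a$ makes at least $(1-\eps)\log k$ mistakes on some game in $\cH_{k,k^2,d}$,
and every randomized one makes at least $(\frac12-\eps)\log k$ in expectation
(Theorem~\ref{thm:halving}). Halving and its randomized version~\cite{CFHHSW97}
attain these bounds.
\end{enumerate}

\paragraph{Geometric horizon model.} With $m=k^{O_\eps(1)}$, and for every
$1/\delta$ from $O_\eps(\ln k)$ up to $k^a$ (Theorem~\ref{thm:geom}),
\[
R_\delta(\cA_a,\cH_{k,m,d})\ge(1-\eps)\sqrt{\frac{\pi\ln k}{8\delta}}.
\]
A combination of a few copies of MWA attains this bound (Remark~\ref{rem:geom}).

\begin{remark}
The other parameters are tight up to the choice of exponents. We rule out running
time $k^{d^{1/C}}$. In time $k^{O(d)}$ one can make $d$ mistakes~\cite{Lit88}, or
get regret $O(\sqrt{dT\log T})$~\cite{BPS09}, which is
$(\log\log k)^{O(1)}\sqrt T$ for polylogarithmic $T$. Also, $d$ cannot be
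$o(\log\log k)$ in the second result, because $2^{O(d)}$ mistakes can be achieved
using only searches for an expert consistent with given
examples~\cite{AADDF23,KS24}.
\end{remark}

\subsection{Simple primitives for building games}

Think of the experts as the leaves of a deep tree. The adversary walks down the
tree. At each node it holds a contest of fair coins among the children and moves
to the winner. This inflicts the full regret of MWA on every player. Now draw the
coins in advance, and delete all subtrees that the walk will not enter. The game
becomes easy, but the player can read the walk from the matrix. We want to disable
those subtrees in a way that an efficient player cannot detect.

\paragraph{The ``tree'', ``graft'' and ``lock'' primitives.} The \emph{tree} is
the game just described, cut off at a small depth. A \emph{graft} replaces each
expert of one game by a whole new game. The \emph{lock} takes a game and a 3-CNF
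formula. It makes some copies of each expert and gives each copy a random set of
keys. A column now acts only on the copies that hold certain keys. If the formula
is satisfiable, a small set of keys is enough for the whole game, and every expert
has a copy that holds them. If it is not, then using a substantial part of the
game takes so many keys that almost no copy holds them all.

The hardness of the lock is paid for in columns. The number of experts grows only
from $K$ to $K^{1+o(1)}$, even when $K$ is tiny compared with the player's running
time. This is why the leading constant survives.

\paragraph{Combining the primitives.} Locking everything below every node would
compound the exponent $1+o(1)$ too many times. We use repeated doubling instead.
Onto each expert of the current game we graft a locked game of the same shape, and
only one of these locks gets a satisfiable formula. This doubles the length of the
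hidden walk but adds only $(\log\log k)^{O(1)}$ to $L(H)$. Fewer than $\log\log k$
doublings are needed.

\subsection{Motivation and discussion}
\begin{enumerate}[leftmargin=*]
\item A lower bound for one family of algorithms invites a better algorithm from
outside the family. Our bound shows that no efficient general purpose algorithm
can replace $\ln k$ by a quantity that tracks the true difficulty of the game.
\item Gatmiry, Schneider and Jegelka~\cite{GSJ24} compute, in exponential time, a
regularizer that is optimal up to a constant for any symmetric instance of online
linear optimization. Our games give such instances once we add the complement of
every expert, which raises $L(H)$ to at most $2L(H)+1$. So under (ETH) this
guarantee is impossible in polynomial time, even for polytopes given by their
vertices.
\item Hard games need a rich set of columns. If the columns, viewed as sets of
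experts, have VC dimension $v$, then $O(vL(H)^2)$ mistakes can be achieved in
polynomial time (Appendix~\ref{app:dual}).
\end{enumerate}

\paragraph{Related Work.}
\textit{Classic works:} MWA is due to Littlestone and Warmuth~\cite{LW94} and
Vovk~\cite{Vov90}. Cesa-Bianchi et al.~\cite{CFHHSW97} proved that fair coins
force regret $\sqrt{(T\ln k)/2}$ asymptotically, and we use their adversary at
each node of the tree. Frances and Litman~\cite{FL98} began the study of the
complexity of optimal play for an explicit matrix. Blum~\cite{Blu94} used one-way
functions to build classes that are hard to learn online. Those classes are given
succinctly, and the player has no time to read the matrix.

\textit{Recent works:} The classical game has been solved, exactly or
asymptotically, for three~\cite{GPS16}, four~\cite{BEZ20} and
five~\cite{CD26a,BEK26} experts. Calder and Drenska~\cite{CD26b} show that from
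six experts on no single rank-based adversary is optimal. Our results do not
address the exact solution of that game. Hazan and Koren~\cite{HK16} prove running
time lower bounds in an oracle model, and Assos, Brahmbhatt and Hazan~\cite{ABH26}
prove a conditional computational gap for tracking a small set of points in online
convex optimization. The closest work is by Manurangsi and Rubinstein~\cite{MR17}
and Manurangsi~\cite{Man23}. The latter shows, under randomized Gap-ETH, that
$L(H)$ has no polynomial time approximation within a sublogarithmic factor.

Our lock borrows from several sources. Hiding a hard game inside a biclique is the
idea of~\cite{Man23}. Random key holders play the role of Lin's threshold
graphs~\cite{Lin18}. The keys are partial assignments, as in birthday
repetition~\cite{AIM14}, and our analysis of them is a simple form of the agreement
argument of Dinur and Manurangsi~\cite{DM18}. The passage from worst case hardness
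to hard distributions is the minimax argument behind Impagliazzo's hard-core
lemma~\cite{Imp95}.

\section{Finite horizon}\label{sec:finite}

We first fix the parameters and state three tools, which are proved in
Appendix~\ref{app:tools}. We then build the games, show that they are easy, and
show that they look hard.

\paragraph{Parameters.} Let $\tau/2+\mu_\tau$ be the expected maximum of $w$
independent $\mathrm{Binomial}(\tau,\frac12)$ variables. By the central limit
theorem and the asymptotics of Gaussian maxima (see~\cite[Section 3.7]{CL06}), we
can fix a power of two $w\ge4$ and an integer $\tau_0\ge4/\eps$, depending only on
$\eps$, with
\begin{equation}\label{eq:coins}
\mu_\tau\ge(1-\eps/4)\sqrt{(\tau\ln w)/2}\qquad\text{for all }\tau\ge\tau_0.
\end{equation}
Let $N$ be one of the lengths in (ETH), large in terms of $a$, $\eps$ and $\beta$.
All asymptotic notation refers to $N\to\infty$, and a \emph{formula} is a 3-CNF
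formula with $N$ clauses. With $c_0$ the absolute constant of the PCP theorem
(Appendix~\ref{app:doors}), put
\[
c=\lceil(\log N)^{a+c_0+4}\rceil,\qquad b=c^2,\qquad r=c^9,\qquad n=c^{10}.
\]
Let $B=2^\ell$ be the largest power of two with $Bb\le N/(\log N)^{a+1}$. Note
that $\ell\le\log N=o(c)$.

\begin{lemma}[Doors]\label{lem:doors}
There are a set of at most $2^N$ \emph{keys} and, for each \emph{color}
$s\in[B]$, a list of $M$ \emph{doors}, where $\ell\log M=O(N/(\log N)^{a+2})$.
Each door requires a set of keys. For each formula $\varphi$, each door is either
valid or invalid, and a circuit of size $N^{O(1)}$ decides which from $\varphi$.
Say that a set of keys \emph{opens} a door if the door is valid and the set
contains all the keys it requires. Then:
\begin{enumerate}[label=(\roman*),nosep]
\item if $\varphi$ is satisfiable, some set of $r$ keys opens a door of every
color;
\item if $\varphi$ is unsatisfiable, every set of at most $n$ keys opens doors of
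fewer than $r^2$ colors.
\end{enumerate}
\end{lemma}

For each satisfiable $\varphi$ we fix a set as in (i), called its \emph{master
keys}, and a door $\Delta_s(\varphi)$ of each color $s$ that the master keys open.

\begin{lemma}[Key holders]\label{lem:holders}
Let $2^b\le K\le2^N$, and make $\lceil K^{3/c}\rceil$ copies of each of $K$
experts. We can give a set of keys to each copy so that:
\begin{enumerate}[label=(\roman*),nosep]
\item for any $r$ keys, every expert has a copy that holds them all;
\item for any $n$ keys, fewer than $N^2$ copies in total hold them all.
\end{enumerate}
\end{lemma}

For each $K$ we fix one such allocation of keys.

\begin{lemma}[Hard formulas]\label{lem:hard}
Let $\gamma=2^{-\beta N/4}$. There are distributions $\mathcal Y$ on satisfiable
formulas and $\mathcal N$ on unsatisfiable formulas such that every circuit $Q$
with at most $2^{\beta N/4}$ gates has
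$|\Pr_{\mathcal Y}[Q=1]-\Pr_{\mathcal N}[Q=1]|\le\gamma$.
\end{lemma}

\subsection{The primitives}

We use three facts from~\cite{Lit88}. A game with $K$ rows has $L\le\log K$.
Deleting rows does not increase $L$. If $L(H)\ge1$, then some column splits the
rows into two nonempty parts that both have $L\ge L(H)-1$.

\paragraph{The tree.} The game $H_0$ has rows $\pi\in[w]^b$. It has a column
$(\nu,S)$ for each string $\nu\in[w]^j$ with $0\le j<b$ and each $S\subseteq[w]$.
The entry is $1$ if $\nu$ is a prefix of $\pi$ and the next symbol of $\pi$ lies
in $S$. Otherwise it is $0$.

\paragraph{The graft.} Take a game $F$, called the \emph{front}, and a game $G_i$
for each row $i$ of $F$. The graft $F\triangleright(G_i)$ has a row $(i,u)$ for
each row $u$ of each $G_i$. Each column $x$ of $F$ is a column of the graft, with
entry $F(i,x)$. Each column $x$ of each $G_{i'}$ gives a column $(i',x)$, whose
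entry is $G_i(u,x)$ if $i=i'$ and $0$ otherwise.

\begin{claim}\label{cl:graft}
The game $G=F\triangleright(G_i)$ has $L(G)\le L(F)+1+\max_iL(G_i)$. Moreover,
for any row $i_0$ of $F$,
\begin{equation}\label{eq:graft}
L(G)\le1+\max\Big\{L(G_{i_0}),\ L(F)+1+\max_{i\ne i_0}L(G_i)\Big\}.
\end{equation}
\end{claim}
\begin{proof}
Let $(i,u)$ be the expert who is never wrong. Play optimally for $F$ on the columns
of $F$. On the other columns predict $0$ until this first fails, which reveals $i$.
From then on play optimally for $G_i$ on its columns. This proves the first bound.

For the second, let $V$ be the set of rows $(i_0,u)$ and $V'$ the set of all other
rows. Every column is constant on $V$ or constant on $V'$. So one of the two parts
cut out by a column lies inside $V'$ or inside $V$, and
$L(G)-1\le\max\{L(V),L(V')\}$. Now $L(V)=L(G_{i_0})$, and the first bound applies
to $V'$.
\end{proof}

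\paragraph{The lock.} Let $H$ be a game with $K$ rows, $2^b\le K\le2^N$, whose
columns have colors in $[B]$. For a set $I$ of colors, $H|_I$ keeps only the
columns of these colors. The rows of $\Lock(\varphi,H)$ are the copies from
Lemma~\ref{lem:holders}. It has a column $(x,\Delta)$ for each column $x$ of $H$
and each door $\Delta$ of the same color, and this column inherits the color. If
$u$ is a copy of row $i$, the entry is $H(i,x)$ when the keys of $u$ open $\Delta$,
and $0$ otherwise.

\begin{claim}\label{cl:lock}
Let $h=n+2\log N$. For every $\varphi$ we have $L(\Lock(\varphi,H))\le h+L(H)$. If
$\varphi$ is unsatisfiable, then
\[
L(\Lock(\varphi,H))\le h+n\max_{|I|\le r^2}L(H|_I).
\]
\end{claim}
\begin{proof}
Let the expert who is never wrong be a copy $u$ of row $i$. The player keeps a set
$\Sigma$ of keys that $u$ is known to hold, initially empty. Consider a column
$(x,\Delta)$.

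If $\Sigma$ does not open $\Delta$, the player predicts $0$. A mistake shows that
$\Delta$ is valid and that $u$ holds all its keys. The player adds them to
$\Sigma$, which strictly grows. If $\Sigma$ opens $\Delta$, the outcome is
$H(i,x)$, and the player follows an optimal strategy for $H$ on these steps. As
soon as $|\Sigma|\ge n$, fewer than $N^2$ candidates for $u$ remain, and the player
switches to Halving on them. The total is at most $n+L(H)+2\log N$ mistakes.

Now let $\varphi$ be unsatisfiable. Before the switch, $\Sigma$ takes at most $n$
values. For each value, the doors it opens have colors in a known set $I$ with
$|I|<r^2$, by Lemma~\ref{lem:doors}. So the player can start a fresh optimal
strategy for $H|_I$ whenever $\Sigma$ changes.
\end{proof}

\subsection{Combining the primitives}

The only game of \emph{level} $0$ is $H_0$, with all columns colored $1$. For
$j<\ell$, a game of level $j+1$ is
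\begin{equation}\label{eq:double}
F\triangleright\big(\Lock(\varphi_i,F_i)\big),
\end{equation}
where $F$ and all the $F_i$ are games of level $j$ and the $\varphi_i$ are
formulas. The columns of $F$ keep their colors, and the colors of the other columns
are increased by $2^j$. Thus a game of level $j$ uses the colors $1,\dots,2^j$.

All games of a given level have the same row names and column names. Such a game is
specified by placing a formula at each \emph{site}. Level $0$ has no sites. The
sites of \eqref{eq:double} are those of $F$, one site for each $\varphi_i$, and
those of each $F_i$.

\paragraph{Size.} Let $K_j$ and $m_j$ be the numbers of rows and columns at level
$j$, and put $k=K_\ell$. We have $K_0=w^b$ and
$K_j^2\le K_{j+1}=K_j^2\lceil K_j^{3/c}\rceil\le K_j^{2+4/c}$. Hence
\begin{equation}\label{eq:size}
Bb\ln w\le\ln k\le(1+2/c)^\ell Bb\ln w=(1+o(1))Bb\ln w.
\end{equation}
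In particular $\log k=\Theta(N/(\log N)^{a+1})$, so Lemma~\ref{lem:holders} applies
at every level. Next, $m_0\le2^wK_0$ and $m_{j+1}=m_j(1+K_jM)$. By induction
$m_j\le2^w(2M)^jK_j$, and so $m_\ell\le k^{1+o(1)}\le k^2$. Finally,
$\log\log k=(1+o(1))\log N$. For a suitable absolute constant $C$ this gives
\begin{equation}\label{eq:params}
c^{41}\le(\log\log k)^{Ca}=d
\qquad\text{and}\qquad
k^{(\log\log k)^a}=2^{O(N/\log N)}.
\end{equation}

\begin{claim}\label{cl:closed}
If $H$ is any game of level $j<\ell$ and $\varphi$ is unsatisfiable, then
$L(\Lock(\varphi,H))\le2c^{39}$.
\end{claim}
\begin{proof}
We show by induction that $L(H|_I)\le|I|\lambda_j$ for every set $I$ of colors,
where $\lambda_j=b\log w+j(h+1)$. This is clear at level $0$. In
\eqref{eq:double}, let $I_1$ be the colors of $I$ that belong to the front and
$I_2$ the rest. If $I_2$ is empty, only the front matters. Otherwise the first
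bounds of Claims~\ref{cl:graft} and~\ref{cl:lock} give at most
$|I_1|\lambda_j+1+h+|I_2|\lambda_j\le|I|\lambda_{j+1}$.

Since $\lambda_j\le c^{11}$, the second bound of Claim~\ref{cl:lock} is at most
$h+nr^2c^{11}\le2c^{39}$.
\end{proof}

\paragraph{Routes.} A \emph{route} of level $j$ is a sequence
\[
\pi_1,\ \psi_1,\ \pi_2,\ \psi_2,\ \dots,\ \psi_{2^j-1},\ \pi_{2^j}
\]
in which the $\pi_s$ are rows of $H_0$ and the $\psi_s$ are satisfiable formulas.
A route determines a \emph{target} row $i^*$, distinct sites
$\sigma_1,\dots,\sigma_{2^j-1}$, and maps $e_1,\dots,e_{2^j}$, where $e_s$ sends
columns of $H_0$ to columns of color $s$.

At level $0$, we set $i^*=\pi_1$ and let $e_1$ be the identity. A route of level
$j+1$ consists of a left route of level $j$, a middle formula $\psi=\psi_{2^j}$,
and a right route of level $j$. Mark the objects determined by the two halves with
superscripts $\mathrm L$ and $\mathrm R$. In the notation of \eqref{eq:double}:
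\begin{itemize}[leftmargin=*]
\item The sites are, in order, the sites $\sigma^{\mathrm L}_s$ in $F$, the site of
$\varphi_{i^{\mathrm L}}$, and the sites $\sigma^{\mathrm R}_s$ in
$F_{i^{\mathrm L}}$.
\item The target is $(i^{\mathrm L},u)$, where $u$ is the first copy of
$i^{\mathrm R}$ that holds the master keys of $\psi$. Such a copy exists by
Lemma~\ref{lem:holders}.
\item For $s\le2^j$, we set $e_s=e^{\mathrm L}_s$ and
$e_{2^j+s}(x)=\big(i^{\mathrm L},(e^{\mathrm R}_s(x),\Delta_s(\psi))\big)$.
\end{itemize}

\begin{claim}\label{cl:route}
The map $e_s$ depends only on the part of the route before $\pi_s$, and the site
$\sigma_s$ depends only on the part before $\psi_s$. Suppose that a game $H$ of
level $j$ has $\psi_s$ at site $\sigma_s$ for every $s$, and unsatisfiable formulas
at all other sites. Then
\[
H(i^*,e_s(x))=H_0(\pi_s,x)\ \text{ for all $s$ and $x$},
\qquad\text{and}\qquad
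L(H)\le c^3+3jc^{39}\le c^{40}.
\]
\end{claim}
\begin{proof}
We use induction on the level, and level $0$ is immediate. The statement about
dependence holds because $i^{\mathrm L}$ is determined by the left half, and $\psi$
enters only the maps of the right half.

In \eqref{eq:double}, the games $F$ and $F_{i^{\mathrm L}}$ satisfy the hypothesis
for the left and right halves. The keys of $u$ open every door $\Delta_s(\psi)$,
so the identity for the entries follows.

Let $L_j$ be the bound on $L$ at level $j$. The lock at $i^{\mathrm L}$ has
$L\le h+L_j$ by Claim~\ref{cl:lock}. Every other lock has $L\le2c^{39}$ by
Claim~\ref{cl:closed}. By \eqref{eq:graft}, the whole game has
$L\le1+\max\{h+L_j,\ L_j+1+2c^{39}\}\le L_j+3c^{39}$.
\end{proof}

\paragraph{Hiding the route.} Given $\pi_1,\dots,\pi_B$, we draw a random game of
level $\ell$. Draw $\psi_1,\dots,\psi_{B-1}$ from $\mathcal Y$, and draw a
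\emph{background} formula from $\mathcal N$ for every site, all independently. Let
$H^{(j)}$ be the game with $\psi_1,\dots,\psi_j$ at the sites
$\sigma_1,\dots,\sigma_j$ and background formulas elsewhere. The game given to the
player is $H=H^{(B-1)}$. By Claim~\ref{cl:route} and \eqref{eq:params}, it always
lies in $\cH_{k,k^2,d}$.

\begin{claim}\label{cl:hide}
Fix $s\in[B]$, all of $\pi_1,\dots,\pi_B$, and $\psi_1,\dots,\psi_{s-1}$.
Conditioned on these, every circuit $Q$ with at most $2^{\beta N/5}$ gates has
\[
\big|\Pr[Q(H)=1]-\Pr[Q(H^{(s-1)})=1]\big|\le B\gamma.
\]
\end{claim}
\begin{proof}
Let $s\le j<B$. Condition also on $\psi_s,\dots,\psi_{j-1}$. By
Claim~\ref{cl:route} this fixes $\sigma_1,\dots,\sigma_j$. Condition further on the
background formulas at all sites other than $\sigma_j$. Then $H^{(j)}$ and
$H^{(j-1)}$ are the same function of the formula at $\sigma_j$. That formula has
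law $\mathcal Y$ in the first case and $\mathcal N$ in the second.

Each entry of the matrix is now a constant or the validity bit of one door. So this
function has a circuit of size $k^3N^{O(1)}=2^{o(N)}$. Composing it with $Q$ and
applying Lemma~\ref{lem:hard}, we see that the acceptance probabilities on
$H^{(j)}$ and $H^{(j-1)}$ differ by at most $\gamma$. Sum over $j$.
\end{proof}

\subsection{Regret of efficient algorithms}

A \emph{script} is a random sequence of pairs $(x_t,y_t)$, where $x_t$ is a column
of $H_0$, cut into $B$ consecutive \emph{phases} of fixed lengths. We require two
properties. Each $y_t$ is a fair coin given $x_1,y_1,\dots,x_t$. The pairs in phase
$s$ determine a row $\pi_s$ of $H_0$.

The adversary draws the whole script in advance, and then draws $H$ from
$\pi_1,\dots,\pi_B$ as above. At a step $t$ of phase $s$ it plays the column
$e_s(x_t)$ and the outcome $y_t$. By Claim~\ref{cl:route}, the target expert
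advises $H_0(\pi_s,x_t)$ at this step.

\begin{claim}\label{cl:fair}
At each step $t\le k^{a+1}$, every $A\in\cA_a$ is correct with probability within
$B\gamma$ of $\frac12$.
\end{claim}
\begin{proof}
Let $t$ be in phase $s$. Condition on the script, on $\psi_1,\dots,\psi_{s-1}$, and
on the random string of $A$. This fixes the column names and outcomes up to step
$t$. Whether $A$ is correct at step $t$ is then a function of the matrix, and by
\eqref{eq:params} it has a circuit of size $2^{o(N)}$. By Claim~\ref{cl:hide},
giving $A$ the matrix $H^{(s-1)}$ in place of $H$ changes the probability by at
most $B\gamma$.

Now remove the conditioning. The matrix $H^{(s-1)}$ and the maps $e_1,\dots,e_s$
depend on the script only through $\pi_1,\dots,\pi_{s-1}$, which come from
completed phases. So in the modified experiment $y_t$ is a fair coin given
everything that $A$ sees, and $A$ is correct with probability exactly $\frac12$.
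\end{proof}

\begin{theorem}\label{thm:finite}
Assume (ETH), and fix $a\ge1$ and $\eps\in(0,1)$. For infinitely many $k$, with
$d=(\log\log k)^{Ca}$, and for every $T$ with $\tau_0\ln k\le T\le k^a$,
\[
R_T(\cA_a,\cH_{k,k^2,d})\ge(1-\eps)\sqrt{\frac{T\ln k}{2}}.
\]
\end{theorem}
\begin{proof}
Let $\tau=\lfloor T/(Bb)\rfloor$. By \eqref{eq:size} we have $\tau\ge\tau_0$, and
hence $\tau\ge(1-\eps/4)T/(Bb)$. Each phase of the script starts with the empty
string $\nu$ and repeats the following $b$ times.
\begin{enumerate}[leftmargin=*]
\item For $\tau$ steps, draw a uniform set $S\subseteq[w]$ and an independent fair
coin $y$, and play $((\nu,S),y)$.
\item Append to $\nu$ the symbol $i\in[w]$ for which $\one[i\in S]=y$ held most
often in these steps, taking the smallest in case of a tie.
\end{enumerate}
The row $\pi_s$ is the final string of phase $s$. We extend the last phase by
\emph{idle} steps until there are $T$ steps in all. An idle step has an all-zero
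column of $H_0$ and a fresh fair coin as its outcome.

Within one repetition, the events $\one[i\in S]=y$ are independent and have
probability $\frac12$, over all symbols and steps. So the expected gain of the
target is $T/2+Bb\,\mu_\tau$. By \eqref{eq:coins} and \eqref{eq:size},
\begin{equation}\label{eq:gain}
Bb\,\mu_\tau\ge(1-\eps/4)^{3/2}\sqrt{\frac{T\,Bb\ln w}{2}}
\ge(1-\eps/2)\sqrt{\frac{T\ln k}{2}}.
\end{equation}
By Claim~\ref{cl:fair}, the expected gain of any $A\in\cA_a$ is at most
$T/2+TB\gamma=T/2+o(1)$. The expected regret is therefore at least the stated
bound. By averaging, the same is true for one fixed game in $\cH_{k,k^2,d}$ and one
fixed sequence. There are infinitely many admissible $N$, and $k\to\infty$ with
$N$.
\end{proof}

The same games handle the case of an expert who is never wrong.

\begin{theorem}\label{thm:halving}
Under the assumptions of Theorem~\ref{thm:finite}, the following holds for
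infinitely many $k$. For every $A\in\cA_a$ there are a game in $\cH_{k,k^2,d}$ and
a sequence on which some expert is never wrong, while $A$ makes at least
$(\frac12-\eps)\log k$ mistakes in expectation. If $A$ is deterministic, the bound
improves to $(1-\eps)\log k$.
\end{theorem}
\begin{proof}
Choose the $\pi_s$ independently and uniformly. Phase $s$ reveals the $b\log w$
bits of $\pi_s$ in order. To reveal a given bit of the symbol that follows the
prefix $\nu$, it plays the column $(\nu,S)$, where $S$ is the set of symbols in
which that bit is $1$. The outcome is the bit itself. This is a script of length
$T=Bb\log w$, and $(1-o(1))\log k\le T\le\log k$ by \eqref{eq:size}. The target is
never wrong, and by Claim~\ref{cl:fair} the algorithm makes $T/2-o(1)$ mistakes in
expectation.

Let $p_t$ be the probability that $A$ is wrong at all of the first $t$ steps, with
$p_0=1$. Consider the modified experiment for step $t$ in the proof of
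Claim~\ref{cl:fair}. There, being wrong at the first $t$ steps is exactly half as
likely as being wrong at the first $t-1$. Claim~\ref{cl:hide} applies to both
events, so $p_t\ge p_{t-1}/2-\frac32B\gamma$. Hence
\[
p_T\ge2^{-T}-3B\gamma\ge1/k-3B\gamma>0.
\]
So a deterministic $A$ is wrong at all $T$ steps for some game and sequence.
\end{proof}

\section{Geometric horizon}

The target expert of Section~\ref{sec:finite} has the full lead only at the time
$T$ for which the script was written. To handle a random horizon, we run several
games side by side. They are tuned to different horizons and share one sequence of
outcomes.

\begin{theorem}\label{thm:geom}
Assume (ETH), and fix $a\ge1$ and $\eps\in(0,1)$. There are constants $J$ and
$\tau_1$, depending only on $\eps$, such that for infinitely many $k'$, with
$d'=(\log\log k')^{Ca}$, and for every $\delta$ with
$\tau_1\ln k'\le1/\delta\le(k')^a$,
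\[
R_\delta\big(\cA_a,\cH_{k',(k')^{2J},d'}\big)\ge
(1-\eps)\sqrt{\frac{\pi\ln k'}{8\delta}}.
\]
\end{theorem}
\begin{proof}
Let $X$ be exponential with mean $1$, so that $\E\sqrt X=\sqrt\pi/2$. Choose
$\alpha>0$ so small that $f(x)=\sqrt{(\min\{x,1/\alpha\}-\alpha)_+}$ has
$\E f(X)\ge(1-\eps/4)\sqrt\pi/2$. Put $J=\lceil\alpha^{-2}\rceil$,
$\tau_1=\tau_0/\alpha$ and $k'=Jk$, with $k$ as in Section~\ref{sec:finite}. For
$j\in[J]$ let $T_j=\lceil j\alpha/\delta\rceil$, which is at least $\tau_0\ln k$.

Draw one infinite sequence of fair coins $y_t$. For each $j$, run the script of
Theorem~\ref{thm:finite} for horizon $T_j$ with these outcomes and with its own
independent sets $S$. Continue it with idle steps forever. Draw a game for each
script, using independent formulas.

The experts of the combined game are the $Jk$ experts of these games. A column is a
$J$-tuple with one column from each game, and each expert advises according to its
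own game. A player can try the optimal strategies of the $J$ games in turn,
dropping each after $c^{40}+1$ mistakes. So the combined game has
$L\le J(c^{40}+1)\le d'$, and it has at most $k^{2J}$ columns. The adversary plays
the $J$ scripts simultaneously.

Consider a step $t\le T_J$, and note that $T_J\le(k')^{a+1}$. Repeat the proof of
Claim~\ref{cl:fair}, applying Claim~\ref{cl:hide} to one game at a time, at its
current phase, while conditioning on the other games. After the $J$ replacements,
everything that the algorithm sees is independent of $y_t$. So any $A\in\cA_a$ is
correct with probability within $JB\gamma$ of $\frac12$. After step $T_J$ the
outcomes are independent of the games, and the probability is exactly $\frac12$.
Thus the expected gain of $A$ up to any time $t$ is $t/2+o(1)$, uniformly in $t$.
The same holds for the first expert, since following it is an algorithm in $\cA_a$.

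Let $\mathsf T$ be the random horizon. If $\mathsf T<T_1$, compare $A$ with the
first expert. Otherwise compare it with the target of game $j$, for the largest $j$
with $T_j\le\mathsf T$. This $j$ has
$\delta T_j\ge\min\{\delta\mathsf T,1/\alpha\}-\alpha$, and idle steps do not change
the expected lead of the target. By \eqref{eq:gain}, the expected regret is at
least
\[
(1-\eps/2)\sqrt{\frac{\ln k}{2\delta}}\ \E f(\delta\mathsf T)-o(1).
\]
As $N\to\infty$ we have $\delta\to0$, so $\delta\mathsf T$ converges in law to $X$.
The function $f$ is bounded and continuous, and $\ln k'=(1+o(1))\ln k$. This gives
the stated bound on average, and hence for one fixed game and sequence.
\end{proof}

\begin{remark}\label{rem:geom}
The bound in Theorem~\ref{thm:geom} is the asymptotic minimax regret of the
classical game; see~\cite[Remarks 2.9 and 2.12]{CD26b} and the anytime algorithm of
Cai et al.\ discussed there. It is attained efficiently. With $k$ experts and
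$\eta=\theta\sqrt{\delta\ln k}$, MWA has regret at most
$\sqrt{(\ln k)/\delta}\,(1/\theta+\theta\delta\mathsf T/8)$. For a large enough
finite grid of values of $\theta$, depending only on $\eps$, the smallest of these
bounds has expectation at most $(1+\eps)\sqrt{\pi\ln k/(8\delta)}$ when $\delta$ is
small. Running one more MWA over these copies adds only $O_\eps(1/\sqrt\delta)$.
\end{remark}

\begin{thebibliography}{99}\small
\bibitem{AIM14} S.~Aaronson, R.~Impagliazzo and D.~Moshkovitz. AM with multiple
Merlins. \emph{CCC}, 2014.
\bibitem{ABDMNY21} N.~Alon, O.~Ben-Eliezer, Y.~Dagan, S.~Moran, M.~Naor and
E.~Yogev. Adversarial laws of large numbers and optimal regret in online
classification. \emph{STOC}, 2021.
\bibitem{AADDF23} A.~Assos, I.~Attias, Y.~Dagan, C.~Daskalakis and M.~Fishelson.
Online learning and solving infinite games with an ERM oracle. \emph{COLT}, 2023.
\bibitem{ABH26} A.~Assos, A.~Brahmbhatt and E.~Hazan. Tracking a small set of
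experts in online convex optimization. arXiv:2610.20416, 2026.
\bibitem{BEK26} E.~Bayraktar, I.~Ekren and N.~Kolliopoulos. Prediction with five
experts and geometric stopping: a probabilistic construction and analytic
verification. arXiv:2609.17986, 2026.
\bibitem{BEZ20} E.~Bayraktar, I.~Ekren and Y.~Zhang. On the asymptotic optimality
of the comb strategy for prediction with expert advice. \emph{Ann. Appl. Probab.},
2020.
\bibitem{BPS09} S.~Ben-David, D.~P\'al and S.~Shalev-Shwartz. Agnostic online
learning. \emph{COLT}, 2009.
\bibitem{BS08} E.~Ben-Sasson and M.~Sudan. Short PCPs with polylog query
complexity. \emph{SIAM J. Comput.}, 2008.
\bibitem{Blu94} A.~Blum. Separating distribution-free and mistake-bound learning
models over the Boolean domain. \emph{SIAM J. Comput.}, 1994.
\bibitem{CD26a} J.~Calder and N.~Drenska. An explicit solution of the five-expert
prediction PDE and the exact optimality set of COMB. arXiv:2609.14892, 2026.
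\bibitem{CD26b} J.~Calder and N.~Drenska. On prediction from expert advice with
more than five experts. arXiv:2610.05186, 2026.
\bibitem{CFHHSW97} N.~Cesa-Bianchi, Y.~Freund, D.~Haussler, D.~Helmbold,
R.~Schapire and M.~Warmuth. How to use expert advice. \emph{J. ACM}, 1997.
\bibitem{CL06} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and
Games}. Cambridge University Press, 2006.
\bibitem{Din07} I.~Dinur. The PCP theorem by gap amplification. \emph{J. ACM},
2007.
\bibitem{DM18} I.~Dinur and P.~Manurangsi. ETH-hardness of approximating 2-CSPs and
directed Steiner network. \emph{ITCS}, 2018.
\bibitem{FL98} M.~Frances and A.~Litman. Optimal mistake bound learning is hard.
\emph{Inf. Comput.}, 1998.
\bibitem{GSJ24} K.~Gatmiry, J.~Schneider and S.~Jegelka. Computing optimal
regularizers for online linear optimization. arXiv:2410.17336, 2024.
\bibitem{GPS16} N.~Gravin, Y.~Peres and B.~Sivan. Towards optimal algorithms for
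prediction with expert advice. \emph{SODA}, 2016.
\bibitem{GPS17} N.~Gravin, Y.~Peres and B.~Sivan. Tight lower bounds for
multiplicative weights algorithmic families. arXiv:1607.02834, 2016.
\bibitem{Hau95} D.~Haussler. Sphere packing numbers for subsets of the Boolean
$n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory A},
1995.
\bibitem{HK16} E.~Hazan and T.~Koren. The computational power of optimization in
online learning. \emph{STOC}, 2016.
\bibitem{Imp95} R.~Impagliazzo. Hard-core distributions for somewhat hard problems.
\emph{FOCS}, 1995.
\bibitem{IPZ01} R.~Impagliazzo, R.~Paturi and F.~Zane. Which problems have strongly
exponential complexity? \emph{J. Comput. Syst. Sci.}, 2001.
\bibitem{KS24} A.~Kozachinskiy and T.~Steifer. Simple online learning with
consistent oracle. \emph{COLT}, 2024.
\bibitem{Lin18} B.~Lin. The parameterized complexity of the $k$-biclique problem.
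\emph{J. ACM}, 2018.
\bibitem{Lit88} N.~Littlestone. Learning quickly when irrelevant attributes abound:
a new linear-threshold algorithm. \emph{Machine Learning}, 1988.
\bibitem{LW94} N.~Littlestone and M.~Warmuth. The weighted majority algorithm.
\emph{Inf. Comput.}, 1994.
\bibitem{Man23} P.~Manurangsi. Improved inapproximability of VC dimension and
Littlestone's dimension via (unbalanced) biclique. \emph{ITCS}, 2023.
\bibitem{MR17} P.~Manurangsi and A.~Rubinstein. Inapproximability of VC dimension
and Littlestone's dimension. \emph{COLT}, 2017.
\bibitem{RST15} A.~Rakhlin, K.~Sridharan and A.~Tewari. Online learning via
sequential complexities. \emph{JMLR}, 2015.
\bibitem{Vov90} V.~Vovk. Aggregating strategies. \emph{COLT}, 1990.
\end{thebibliography}

\appendix

\section{Finite horizon: proofs of the three tools}\label{app:tools}

\subsection{Lemma~\ref{lem:doors}: keys and doors}\label{app:doors}

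We use the quasi-linear PCP theorem~\cite{Din07,BS08} in the following form. There
are constants $c_0,\xi>0$ and a polynomial time map from formulas $\varphi$ with
$N$ clauses to 3-CNF formulas $\hat\varphi$ with $N'=\lceil N(\log N)^{c_0}\rceil$
clauses. If $\varphi$ is satisfiable, so is $\hat\varphi$. Otherwise every
assignment violates at least $\xi N'$ clauses of $\hat\varphi$. (To get exactly
$N'$ clauses, repeat the formula as often as it fits and pad with trivial clauses.
This at most halves $\xi$.)

\paragraph{Blocks.} Put $z=\lceil N'/c\rceil$ and $\zeta=\xi/c^4$. We choose $r$
\emph{blocks}, each a list of $z$ indices in $[N']$, such that
\begin{equation}\label{eq:cover}
\text{any $c^2$ distinct blocks together miss fewer than $\zeta N'$ indices.}
\end{equation}
Independent uniform indices work. With $y=\lceil\zeta N'\rceil$, the probability of
failure is at most
\[
r^{c^2}\binom{N'}{y}(1-y/N')^{zc^2}\le r^{c^2}(e/\zeta)^ye^{-cy}
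\le r^{c^2}2^{-y}<1.
\]

\paragraph{Keys.} A key is a block number together with $3z$ bits, one for each
occurrence of a variable in the clauses of the block. There are $r2^{3z}\le2^N$
keys. A key is \emph{sound} for $\varphi$ if its bits form a consistent partial
assignment that satisfies these clauses of $\hat\varphi$. Two keys are
\emph{compatible} if both are sound and they agree on their common variables.

\paragraph{Doors.} Put $q=\lceil2\log N\rceil$. We give each color a list of $q$
pairs in $[r]^2$ such that
\begin{equation}\label{eq:colors}
\text{any set of at most $r^2/2$ pairs contains the lists of fewer than $r^2$
colors.}
\end{equation}
Independent uniform pairs work. A fixed set contains a given list with probability
at most $N^{-2}$, so the probability of failure is at most
$2^{r^2}B^{r^2}N^{-2r^2}<1$.

A door of color $s$ specifies, for each pair $(i,j)$ in the list of $s$, a key of
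block $i$ and a key of block $j$. It requires all these keys. It is valid if each
of the $q$ pairs of keys is compatible, which can be checked in time $N^{O(1)}$.
There are $M=2^{6zq}$ doors of each color, and
$\ell\log M=O(N/(\log N)^{a+2})$.

\paragraph{Proof of (i).} Restrict a satisfying assignment of $\hat\varphi$ to each
block. This gives $r$ pairwise compatible keys, and they open a door of every
color.

\paragraph{Proof of (ii).} Let $\varphi$ be unsatisfiable and let $\Sigma$ be a set
of at most $n=cr$ keys. Call $(i,j)\in[r]^2$ \emph{realized} if $\Sigma$ contains
compatible keys of blocks $i$ and $j$. By \eqref{eq:colors}, it is enough to show
that at most $r^2/2$ pairs are realized.

Fewer than $r/8$ blocks have more than $8c$ keys in $\Sigma$, and at most $r^2/4$
pairs involve such a block. Form a graph on the sound keys of $\Sigma$ in the
remaining blocks. Join compatible keys, with a loop at each vertex. It remains to
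show that the sum of the degrees is at most $r^2/4$.

For two vertices $\kappa,\kappa'$, let $\Dis(\kappa,\kappa')$ be the set of clauses
of $\hat\varphi$ that contain a variable to which $\kappa$ and $\kappa'$ give
different values. Call the two keys \emph{far} if this set has at least $\zeta N'$
clauses. The block of a common neighbor of $\kappa$ and $\kappa'$ contains no
clause of $\Dis(\kappa,\kappa')$. By \eqref{eq:cover}, the common neighbors of a
far pair therefore lie in fewer than $c^2$ blocks, and there are at most $8c^3$ of
them.

Call an ordered pair of vertices \emph{bad} if they are far or belong to the same
block. Among any $c^2$ vertices, some two distinct ones form a bad pair. To see
this, suppose not, and give each variable the value it gets from any one of these
keys that assigns it. A clause in one of their blocks is then satisfied unless it
lies in $\Dis(\kappa,\kappa')$ for two of the keys. By \eqref{eq:cover}, fewer than
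$\big(1+\binom{c^2}{2}\big)\zeta N'\le\xi N'$ clauses are violated, which is
impossible.

By Tur\'an's theorem, any set $W$ of vertices thus contains at least $|W|^2/c^2$
bad ordered pairs, counting the diagonal. Count the triples formed by a vertex and
a bad pair of its neighbors. Pairs in one block contribute at most $8cn^2$ triples,
and far pairs contribute at most $8c^3n^2$. Hence
$\sum_\kappa\deg(\kappa)^2\le16c^5n^2$. By the Cauchy--Schwarz inequality,
\[
\Big(\sum_\kappa\deg(\kappa)\Big)^2\le16c^5n^3=16c^{35}\le\frac{c^{36}}{16}
=\Big(\frac{r^2}{4}\Big)^2.
\]
This completes the proof. \qed

\subsection{Lemma~\ref{lem:holders}: key holders}

Give each key to each copy independently with probability $K^{-2/n}$. A given copy
holds $r$ given keys with probability $K^{-2/c}$. So the probability that no copy
of a given expert holds them is at most $\exp(-K^{1/c})\le\exp(-2^c)$. There are at
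most $2^{N(r+1)}$ choices of expert and keys, and $2^c\ge N^3$. Hence (i) fails
with probability $o(1)$.

There are at most $K^2$ copies, and each holds $n$ given keys with probability
$K^{-2}$. The probability that at least $N^2$ copies do so is at most $1/(N^2)!$.
There are at most $2^{Nn}$ sets of $n$ keys, and $n=o(N)$. Hence (ii) also fails
with probability $o(1)$. \qed

\subsection{Lemma~\ref{lem:hard}: hard formulas}

We allow all gates of fan-in two, so circuits of a given size are closed under
negation. Consider the zero-sum game in which one side picks a circuit $Q$ with at
most $2^{\beta N/4}$ gates, the other picks a satisfiable $\psi$ and an
unsatisfiable $\varphi$, and the first side receives $Q(\psi)-Q(\varphi)$. If the
value is at most $\gamma$, the two marginals of an optimal strategy for the second
side are the required distributions.

Otherwise the minimax theorem gives a random circuit $Q$ with
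$\min_\psi\E Q(\psi)-\max_\varphi\E Q(\varphi)>\gamma$. There are $2^{O(N\log N)}$
formulas. By Hoeffding's inequality, some sample of $O(N^2/\gamma^2)$ circuits has
empirical mean within $\gamma/3$ of $\E Q$ on every formula. Comparing this mean
with a fixed threshold decides satisfiability with
$N^{O(1)}2^{3\beta N/4}<2^{\beta N}$ gates. This contradicts the choice of $N$.
\qed

\section{Games whose columns have small VC dimension}\label{app:dual}

\begin{theorem}
Suppose we are given $H$ and integers $d,v\ge1$ such that $L(H)\le d$ and the
columns of $H$, as sets of experts, have VC dimension at most $v$. If some expert
is never wrong, a deterministic algorithm makes $O(vd^2)$ mistakes. Its time per
step is polynomial in the size of $H$, with an absolute exponent.
\end{theorem}
\begin{proof}
Put $\rho=k^{-1/(vd)}$. If $\rho>(d+1)^{-2}$, then $\log k\le2vd^2$ and Halving
suffices. Otherwise we play in stages.

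Let $V$ be the set of experts who have not erred when a stage starts. Greedily
choose a maximal set of columns any two of which differ on more than $\rho|V|$ rows
of $V$. By Haussler's packing theorem~\cite{Hau95}, it has at most
$e(v+1)(2e/\rho)^v=\rho^{-O(v)}$ columns. Let $H'$ be the matrix formed by these
columns and the rows in $V$. Since $L(H')\le d$, Littlestone's optimal strategy for
$H'$ can be computed by a recursion of depth $d+1$, in time
$\rho^{-O(vd)}k^{O(1)}=k^{O(1)}$.

Replace each column that is played by a nearest column of $H'$, and predict with
this strategy. End the stage after $d+1$ mistakes, feeding the strategy only the
steps on which it errs. No row of $H'$ is consistent with these $d+1$ examples. So
every expert who has still not erred lies in one of the $d+1$ sets where a played
column differs from its replacement. The stage therefore multiplies $|V|$ by at
most $(d+1)\rho\le\sqrt\rho$. At most $2vd$ stages are completed, and there are at
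most $(2vd+1)(d+1)$ mistakes.
\end{proof}

\end{document}
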